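# On the equivalence of controller confidentiality and sensor integrity for linear Gaussian plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several stealthy sensor attacks need an estimate of the controller's state, and hiding this state has been proposed as a defence. We investigate whether this defence stops every attack. The plant is linear, Gaussian and known. The controller is any causal law, possibly nonlinear and randomised, under which the operator's nominal output prediction is uniformly square integrable. We prove that all causal sensor attacks that distort the residual with positive power can be detected, with exponentially small miss probability, if and only if an eavesdropper's error covariance for this prediction is non-degenerate in a time-averaged sense. For stable linear loops in steady state we find the protected subspace of the residual. An attacker who has recorded all past measurements can forge its orthogonal complement perfectly, while inside it the undetected energy over $N$ steps is of the optimal order $\sqrt N$. In particular, in exact arithmetic, a public noise-free controller with unstable poles can protect every direction that a watermark can protect, at an arbitrarily small loss of performance.

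## 1 Introduction

An attacker who enters the sensor channel of a control system can read the measurements and can change them. Reading threatens the confidentiality of the loop, and changing threatens its integrity.

The attack of Murguia and Ruths (2016) connects the two threats. It replaces the residual of the anomaly detector by a signal of the attacker's choice, which requires knowledge of the operator's output prediction. Umsonst and Sandberg (2021a) therefore asked when an eavesdropper can learn the state of a linear controller. They proved that the estimation error tends to zero exactly when the controller has no pole outside the unit circle. As defences they discussed noise injection and unstable controllers.

A failed estimate rules out one attack strategy, but it leaves the security question open. The attacker sees the true measurement before sending the false one. It could try to pass on whatever it cannot predict and forge the rest. We show that no such strategy exists: the attacker can forge exactly those directions of the residual in which it can predict the operator.

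### 1.1 Contributions

Our first contribution is the equivalence of confidentiality and integrity for a linear Gaussian plant under any causal controller that satisfies a moment condition (Theorem 2). The attacker may also read specified controller-side signals, such as some actuator commands. The equivalence follows from a finite-horizon bound whose constant is independent of the controller (Theorem 1). The detector is built from the eavesdropper's own filter.

The second contribution is a solution for stable linear loops in steady state (Theorem 3). The protected subspace is generated by the injected noise and the unstable controller modes. The undetected energy in it is $O(\sqrt N)$, and no admissible controller achieves a smaller order (Proposition 1).

The third contribution shows that, in exact arithmetic, unstable poles can replace a watermark (Corollary 2 and Theorem 4). It also shows that a confidential controller *state* is not sufficient when there are several sensors.

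### 1.2 Related work

Controller confidentiality has been studied for nonlinear systems by Chong (2022) and experimentally by Umsonst and Sandberg (2021b). Kim (2026) gives rank conditions under which confidentiality excludes the exact execution of prescribed affine attack families. These works do not bound the effect of arbitrary attacks.

The closest guarantee against arbitrary attacks is dynamic watermarking (Satchidanandan and Kumar, 2017, 2020). An i.i.d. private excitation is added to a control signal that the attacker can compute. For several classes of plants, undetected attacks then have zero asymptotic distortion power. We use their measure of distortion, but we assume no additive, independent or renewed excitation, and our condition is also necessary. Hespanhol et al. (2017) treat general linear plants under a structured attack model. Mo and Sinopoli (2009) observed that an unstable LQG controller exposes replay attacks.

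Graves and Wong (2012) detect a malicious relay by using symbols that the relay sees only through a channel. The view of an unstable system in feedback as a transmitter of its initial state is that of Elia (2004). Lemma 3 below is a variant of the regret–Hellinger inequality of Jiang and Zhang (2009), and we prove the version we need.

### 1.3 Notation

We write $y^k=(y(0),\dots,y(k))$, $|\cdot|$ for the Euclidean norm and $\rho(\cdot)$ for the spectral radius. The standard Gaussian density on $\mathbb R^p$ is $\phi$, and $\mathrm{KL}$ is relative entropy. Sums and products over $k$ run from $0$ to $N-1$. The letter $K$ denotes an absolute constant that may change from line to line.

## 2 Problem formulation

### 2.1 Plant and controller model

The plant is
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k)\in\mathbb R^p,$$
where $w$ and $v$ are independent zero-mean white Gaussian noises with covariances $\Sigma_w\ge0$ and $\Sigma_v>0$.

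**Assumption 1.** The pair $(C,A)$ is detectable, and every mode of $(A,\Sigma_w^{1/2})$ on the unit circle is controllable.

The steady-state Kalman predictor then has a gain $L$ and an error covariance $P$, and $F=A-LC$ is stable. We scale the output so that $CPC^T+\Sigma_v=I$. The operator receives $\tilde y(k)=y(k)+y_a(k)$ and computes
$$\hat x(k+1)=F\hat x(k)+Bu(k)+L\tilde y(k),\qquad m(k)=C\hat x(k),\qquad r(k)=\tilde y(k)-m(k).$$
We call $m(k)$ the prediction and $r(k)$ the residual.

A controller is any sequence of measurable maps $u(k)=u_k(S,\tilde y^k)$. The random element $S$ takes values in a standard Borel space. It contains $\hat x(0)$, the initial controller state, earlier data, and all private random numbers of the operator. Thus $m(k)=m_k(S,\tilde y^{k-1})$ for known maps $m_k$.

**Assumption 2.** The error $x(0)-\hat x(0)$ is $\mathcal N(0,P)$. This error, $S$, and the noises for $k\ge0$ are mutually independent.

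**Assumption 3.** Without an attack, the family $\{|m(k)|^2\}_{k\ge0}$ is uniformly integrable.

Assumption 3 holds in every stationary loop with finite second moments.

### 2.2 Attack model and goals

**Assumption 4.** The attacker knows the plant, the maps $u_k$, the law of $S$ and the detector. It chooses $y_a(k)$ as any measurable function of $y^k$, of its own independent random numbers, and of disclosed data $o^k$. Here $o(k)=o_k(S,\tilde y^{k-1})$, where the maps $o_k$ are known to both sides and take values in standard Borel spaces. The attacker cannot change $u(k)$.

The disclosed data may be empty. They may also contain old measurements or some past actuator signals. Assumptions 1–4 hold throughout. We write $\mathbb P$ for the law without an attack and $\mathbb Q$ for the law under an attack.

Let $\delta(k+1)=F\delta(k)+Ly_a(k)$ with $\delta(0)=0$, and put
$$z(k)=y(k)+C\delta(k),\qquad b(k)=y_a(k)-C\delta(k).$$
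The vector $\tilde x=x-\hat x+\delta$ satisfies $\tilde x(k+1)=F\tilde x(k)+w(k)-Lv(k)$ under every attack. Hence $\eta(k)=C\tilde x(k)+v(k)$ is an i.i.d. $\mathcal N(0,I)$ sequence independent of $S$, and
$$z(k)=m(k)+\eta(k),\qquad \tilde y(k)=z(k)+b(k),\qquad r(k)=\eta(k)+b(k).\tag{1}$$
The attacker knows $\delta(k)$, so we may say that it observes $z(k)$ and chooses the distortion $b(k)$.

Note that $\delta(k+1)=A\delta(k)+Lb(k)$ and $y_a=b+C\delta$. For a stable plant, the energies of $b$ and $y_a$ therefore agree up to constant factors. For an unstable plant, a small $b$ can produce a large $y_a$ under every controller (cf. Mo and Sinopoli, 2010). Our guarantees concern $b$.

Let $M$ be a matrix with $p$ columns and $\|M\|\le1$ that selects the directions of interest. Let $\hat m(k)$ and $\Sigma(k)$ be the conditional mean and covariance of $m(k)$ given $(o^k,y^{k-1})$ under $\mathbb P$. Put
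$$\sigma_k(d)=\min\{a^T\Sigma(k)a:\ |a|=1,\ |Ma|^2\ge d\},$$
with $\min\emptyset=\infty$. For $M=I$ and $d\le1$, this is the smallest eigenvalue of the eavesdropper's error covariance.

**Definition 1.** The loop is *$M$-confidential* if, for every $d>0$,
$$\lim_{\sigma\downarrow0}\ \limsup_{N\to\infty}\ \frac1N\sum_k\mathbb P\big(\sigma_k(d)<\sigma\big)=0.$$

A detector decides from $(S,\tilde y^{N-1})$ whether to raise an alarm.

**Definition 2.** The loop has *$M$-integrity* if, for all $\alpha\in(0,1)$ and $d>0$, there is $c>0$ with the following property. For every large $N$, some detector satisfies $\mathbb P(\text{alarm})\le\alpha$ and, for every attack,
$$\mathbb Q\Big(\text{no alarm},\ \sum_k|Mb(k)|^2\ge dN\Big)\le e^{-cN}.$$

Definition 1 concerns one filtering problem in the loop without an attack. Definition 2 concerns all detectors and all attacks.

**Problem 1.** Determine which controllers give the loop $M$-integrity, and how much distortion can remain undetected.

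## 3 Detecting attacks with the eavesdropper's filter

We first construct the detector, then bound the attacks that pass it, and finally solve Problem 1. The idea is that the reported measurements cannot reveal more about $S$ than the true ones. The detector checks that they do not reveal less.

### 3.1 The detector

The operator runs the eavesdropper's Bayes filter on the *reported* measurements. Let $\pi_0$ be the law of $S$ given $o(0)$. Given $\pi_k$, let $\mu_k$ be its image under $m_k(\cdot,\tilde y^{k-1})$, and let $q_k=\mu_k*\phi$. To obtain $\pi_{k+1}$, multiply $\pi_k$ by
$$\phi\big(\tilde y(k)-m_k(\cdot,\tilde y^{k-1})\big)\big/q_k(\tilde y(k))$$
and condition on $o(k+1)$. We fix jointly measurable versions of these conditional laws, so the recursion is defined for every reported sequence.

Without an attack, $\pi_k$ is the eavesdropper's posterior. Under an attack, $\hat m(k)$ and $\Sigma(k)$ denote the mean and covariance of $\mu_k$, and are set to zero if these do not exist.

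Define
$$\Lambda_k(\zeta)=\log\int e^{m^T\zeta-|m|^2/2}\mu_k(dm),$$
$$i_k(\zeta)=\log\frac{\phi(\zeta-m(k))}{q_k(\zeta)}=m(k)^T\zeta-\tfrac12|m(k)|^2-\Lambda_k(\zeta).\tag{2}$$
The posterior $\phi(\zeta-m)\mu_k(dm)/q_k(\zeta)$ has mean $\nabla\Lambda_k(\zeta)=\zeta+\nabla\log q_k(\zeta)$ and covariance $\nabla^2\Lambda_k(\zeta)$. In particular, $i_k$ is concave.

Fix $\alpha\in(0,1)$ and $1\le t\le N$, and set
$$\theta=\sqrt{\frac t{pN}},\qquad h=\frac{3\sqrt{pNt}}{\alpha},\qquad c_k=\frac1\theta\log\int e^{\theta i_k(\zeta)}\phi(\zeta-m(k))\,d\zeta.$$
Concavity makes $c_k$ finite, and $t\le h/3$. The detector raises an alarm if
$$\Gamma:=\sum_k\big(c_k-i_k(\tilde y(k))\big)>\tfrac23h.\tag{3}$$

In all upper bounds on $\mathbb Q$-probabilities we condition on the attacker's random numbers, so the attack is deterministic. With $\mathcal F_k=\sigma(o^k,z^{k-1})$, the density $q_k$ is then $\mathcal F_k$-measurable, and $b(k)$ is determined by $\mathcal F_k$ and $z(k)$. The information lost through the attack is
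$$\Delta=\sum_k\big(i_k(z(k))-i_k(\tilde y(k))\big).$$

**Lemma 1.** *The detector (3) satisfies $\mathbb P(\text{alarm})\le\alpha$. For every attack, $\mathbb Q(\text{no alarm},\ \Delta>h)\le e^{-t}$.*

*Proof.* Let $f_k(\cdot)=i_k(m(k)+\cdot)$ and $\bar f_k=\int f_k\phi$. Under $\mathbb P$,
$$\nabla f_k(\eta(k))=m(k)-\mathbb E[m(k)\mid o^k,z^k].$$
Its mean square is at most $p$, which is the error of the estimator $z(k)$. By the Gaussian Poincaré inequality, the martingale $\sum_k(\bar f_k-f_k(\eta(k)))$ has variance at most $pN$.

For standard Gaussian $\eta$, the dual form of Talagrand's transportation inequality (Bobkov and Götze, 1999) states that
$$\log\mathbb E e^{f(\eta)}\le\mathbb E\sup_\zeta\big[f(\zeta)-\tfrac12|\zeta-\eta|^2\big].$$
For concave $f$, the supremum is at most $f(\eta)+\frac12|\nabla f(\eta)|^2$. Taking $f=\theta f_k$ gives $0\le c_k-\bar f_k\le\frac\theta2\int|\nabla f_k|^2\phi$. Hence $\mathbb E|\Gamma|\le\sqrt{pN}+\theta pN/2\le\alpha h/2$, and Markov's inequality gives the first claim.

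Under $\mathbb Q$, the product $\prod_k e^{\theta(i_k(z(k))-c_k)}$ has mean one by (1). So $\sum_k(i_k(z(k))-c_k)\le t/\theta\le h/3$ with probability at least $1-e^{-t}$. Adding $\Gamma\le2h/3$ gives the second claim. ∎

### 3.2 A bound on undetected attacks

The next lemma is an exact form of the data processing argument. It holds although the attack changes the controller's trajectory.

**Lemma 2.** *For any $\mathcal F_k$-measurable probability densities $g_k$ on $\mathbb R^p$,*
$$\mathbb E_{\mathbb Q}\Big[e^{-\Delta}\prod_k\frac{g_k(z(k))}{q_k(z(k))}\Big]=1.$$

*Proof.* Take as reference measure the law of $S$ times Lebesgue measure. Under $\mathbb Q$, the pair $(S,z^{N-1})$ has density $\prod_k\phi(z(k)-m(k))$. The expectation is therefore the total mass of $\mathbb Q'_N$, where $\mathbb Q'_k$ is the measure on $(S,z^{k-1})$ with density
$$\prod_{j<k}g_j(z(j))\,\frac{\phi(\tilde y(j)-m(j))}{q_j(\tilde y(j))}.$$

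We show by induction that $\mathbb Q'_k$ is a probability measure under which $S$ has conditional law $\pi_k$ given $\mathcal F_k$. This is clear for $k=0$. For the step, condition on $\mathcal F_k$ and fix $z(k)$, which fixes $\tilde y(k)$. The new quotient integrates to one against $\pi_k$, by the definition of $q_k$. Then $g_k$ integrates to one over $z(k)$. Moreover, the conditional law of $S$ given $\mathcal F_k$ and $z(k)$ is $\pi_k$ multiplied by that quotient. Conditioning on $o(k+1)$ gives $\pi_{k+1}$. ∎

We also need to know that similar predictive densities give similar posterior means, with no condition on the priors.

**Lemma 3.** *Let $q=\mu*\phi$ for a probability measure $\mu$ on $\mathbb R^p$. Let $(m,z)$ be a random pair in which $z$ has conditional density $g(\cdot|m)$ and marginal density $g$. Suppose that*
$$\kappa=\mathbb E\,\mathrm{KL}\big(g(\cdot|m)\,\|\,\phi(\cdot-m)\big)+\mathrm{KL}(g\|q)$$
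*is finite, and put $\xi=z-m+\nabla\log q(z)$. Then $\mathbb E|\xi|^2\le Kp(1+\kappa)$, and for every integer $n\ge1$,*
$$\mathbb E\big|\mathbb E[\xi\mid z]\big|^2\le Kp\,(n^4\kappa+e^{-n}).$$

*Proof.* We treat one coordinate at a time. Let $\eta$ be that coordinate of $z-m$, let $\partial$ be the corresponding derivative, and let $s=\partial\log q$. Write $\mathbb E_\mu$ for the model in which $m\sim\mu$ and $z-m$ is an independent standard Gaussian vector. Then $s(z)=-\mathbb E_\mu[\eta|z]$.

*Step 1: tails.* We have $\mathbb Ee^{Y^2/4}\le\sqrt2$ when $Y$ is standard Gaussian. By Jensen's inequality the same holds for $Y=s(z)$ with $z\sim q$. In both cases, for $n\ge0$,
$$\mathbb E\exp\big(\tfrac14(|Y|-2\sqrt n)_+^2\big)\le1+\sqrt2e^{-n}.$$
The inequality $\mathbb E_{P'}f\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^f$ now gives
$$\mathbb E(|Y|-2\sqrt n)_+^2\le4\kappa+6e^{-n},\qquad Y\in\{\eta,s(z)\},\tag{4}$$
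both under these two reference laws and under the actual law of $(m,z)$. The case $n=0$ proves the first claim.

*Step 2: smoothness.* Shifting the chosen coordinate of $z$ by a complex number $\zeta$ multiplies $q(z)$ by $\mathbb E_\mu[e^{-\zeta\eta-\zeta^2/2}|z]$. Put $R(z)=1+2\log\mathbb E_\mu[e^{|\eta|}|z]\ge1$. For $|\zeta|\le1/R(z)$, Jensen's inequality shows that this factor differs from one by at most
$$\mathbb E_\mu\big[e^{(|\eta|+1/2)/R(z)}\,\big|\,z\big]-1\le e^{1/2}-1<1.$$
It thus has an analytic square root bounded by $e^{1/4}$. Cauchy's estimate gives $|\partial^n\sqrt q|\le e^{1/4}n!\,R^n\sqrt q$. Since $R^{2n}\le4^n(2n)!\,e^{R/2}$ and $\int e^{R/2}q\le2e$, we obtain
$$\|\partial^n\sqrt q\|_2\le3(4n^2)^n.$$

Let $\bar\mu$ be the actual law of $m$, let $\bar q=\bar\mu*\phi$, and let $f=\sqrt q-\sqrt{\bar q}$. The last bound also holds for $\bar q$. By Plancherel's theorem, with the frequencies split at $4en^2$,
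$$\|\partial f\|_2\le4en^2\big(\|f\|_2+6e^{-n}\big).\tag{5}$$

*Step 3: comparison.* For each $z$, regard $\psi=\sqrt{g(z|\cdot)}$ and $\bar\psi=\sqrt{\phi(z-\cdot)}$ as vectors in $L^2(\bar\mu)$. Their norms are $\sqrt{g(z)}$ and $\sqrt{\bar q(z)}$. Relative entropy dominates squared Hellinger distance, so
$$\int\|\psi-\bar\psi\|^2dz\le\kappa,\qquad\|\sqrt g-\sqrt q\|_2^2\le\kappa,\qquad\|f\|_2\le2\sqrt\kappa.$$
Let $\Phi(\psi)=\langle\psi,\eta\psi\rangle/\|\psi\|$, with $\Phi(0)=0$. Then $\Phi(\psi)=\sqrt g\,\mathbb E[\eta|z]$ and $\Phi(\bar\psi)=-2\partial\sqrt{\bar q}$. Therefore
$$\sqrt g\,\big(\mathbb E[\eta|z]+s\big)=\big(\Phi(\psi)-\Phi(\bar\psi)\big)+(\sqrt g-\sqrt q)\,s+2\partial f.$$

In the first two terms, split $\eta$ and $s$ into their values clipped to $[-2\sqrt n,2\sqrt n]$ and the remainders. With $\eta$ clipped, differentiation shows that $\Phi$ is $6\sqrt n$-Lipschitz. The clipped parts thus have $L^2(dz)$ norm at most $8\sqrt{n\kappa}$ in total. By Cauchy–Schwarz and (4), each of the four remainder terms has norm at most $(4\kappa+6e^{-n})^{1/2}$. Together with (5), the left side has norm at most $K(n^2\sqrt\kappa+e^{-n/2})$. Squaring and summing over the coordinates completes the proof. ∎

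We measure the effect of the distortion at time $k$ by
$$D_k=\Lambda_k(\tilde y(k))-\Lambda_k(z(k))-\nabla\Lambda_k(z(k))^Tb(k)=\int_0^1(1-\tau)\,b(k)^T\nabla^2\Lambda_k\big(z(k)+\tau b(k)\big)\,b(k)\,d\tau.\tag{6}$$
This is the energy of $b(k)$ weighted by the eavesdropper's posterior covariance, and it is non-negative.

**Theorem 1.** *For every controller, every attack and every $\varepsilon\in(0,1]$, the detector (3) satisfies*
$$\mathbb Q\Big(\text{no alarm},\ \sum_k\big(D_k-\varepsilon|b(k)|^2\big)>\beta\Big)\le2e^{-t},\qquad\beta=\frac{Kp}{\varepsilon}\,h\log^4\Big(3+\frac Nh\Big).$$

*Proof.* By Lemma 1, it suffices to show that the event
$$\Big\{\Delta\le h,\ \sum_k(D_k-\varepsilon|b(k)|^2)>\beta\Big\}$$
has probability at most $e^{-t}$. Suppose not. Then it has a subevent $E$, on which $b^{N-1}$ is bounded, with $\mathbb Q(E)>e^{-t}$. Let $\mathbb Q^*=\mathbb Q(\cdot|E)$, with expectation $\mathbb E^*$. Under $\mathbb Q^*$, let $g_k$ be the density of $z(k)$ given $\mathcal F_k$, and let $g_k(\cdot|m(k))$ be its density given $\mathcal F_k$ and $m(k)$.

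Since $\mathrm{KL}(\mathbb Q^*\|\mathbb Q)\le t$, the chain rule and convexity of relative entropy give
$$\sum_k\mathbb E^*\mathrm{KL}\big(g_k(\cdot|m(k))\,\|\,\phi(\cdot-m(k))\big)\le t.$$
Since $\Delta\le h$ on $E$, Lemma 2 gives $\mathbb E^*\prod_k(g_k/q_k)(z(k))\le e^{h+t}$. By Jensen's inequality,
$$\sum_k\mathbb E^*\mathrm{KL}(g_k\|q_k)\le h+t.$$

Put $\xi_k=\nabla\Lambda_k(z(k))-m(k)$ and $\bar\xi_k=\mathbb E^*[\xi_k|\mathcal F_k,z(k)]$. Apply Lemma 3 conditionally on $\mathcal F_k$, and use $h+2t\le2h$. This shows that $\xi_k$ is square integrable and that
$$\sum_k\mathbb E^*|\bar\xi_k|^2\le Kp\,(n^4h+Ne^{-n}).$$

By (2) and (6), $\Delta=\sum_k(D_k+\xi_k^Tb(k))$. The attacker chooses $b(k)$ from $\mathcal F_k$ and $z(k)$, so $\mathbb E^*\xi_k^Tb(k)=\mathbb E^*\bar\xi_k^Tb(k)$. Hence
$$\beta<\mathbb E^*\sum_k\big(D_k-\varepsilon|b(k)|^2\big)\le h-\sum_k\mathbb E^*\big[\bar\xi_k^Tb(k)+\varepsilon|b(k)|^2\big]\le h+\frac1{4\varepsilon}\sum_k\mathbb E^*|\bar\xi_k|^2.$$
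With $n=\lceil\log(3+N/h)\rceil$, this is a contradiction once the absolute constant in $\beta$ is large enough. ∎

### 3.3 Confidentiality is equivalent to integrity

**Theorem 2.** *Under Assumptions 1–4, the loop has $M$-integrity if and only if it is $M$-confidential.*

*Proof. Sufficiency.* Fix $\alpha$ and $d$. We combine three tests.

The first test limits large residuals. Choose $R_0\ge1$ such that $\log\mathbb E\exp(\frac14(|\eta(0)|^2-R_0)_+)\le d/128$. By Chernoff's bound,
$$\sum_k(|\eta(k)|^2-R_0)_+\le dN/16\tag{7}$$
with probability at least $1-e^{-dN/128}$. Raise an alarm if (7) fails with $r$ in place of $\eta$. When both inequalities hold, $b=r-\eta$ gives
$$\sum_{k\in J}|b(k)|^2\le4R_0|J|+dN/4\tag{8}$$
for every set $J$ of times. In particular, the total energy is at most $WN$, where $W=4R_0+d$.

The second test checks that the filter remains uncertain. Put $d'=d/(8W)$ and $\omega=d/(32R_0)$. Call $k$ *regular* if
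$$\sigma_k(d')\ge\sigma,\qquad\int_{|m|>R}|m|^2\mu_k(dm)\le\sigma/8,\qquad|m(k)|\le R.$$
Choose $\sigma\in(0,1]$ by confidentiality, and then $R$ by Assumption 3, so that the $\mathbb P$-expected fraction of irregular times is at most $\alpha\omega/3$ for large $N$. Raise an alarm if this fraction exceeds $\omega$. Enlarge $R$ so that (7), for $\eta$ and for $r$, allows at most $\omega N$ times with $|\eta(k)|>R$ or $|r(k)|>R$.

The third test is (3), with level $\alpha/3$ and $t=c'N$. For large $N$, the three tests together have false alarm probability at most $\alpha$.

Suppose that no alarm is raised and that (7) holds. We divide the times into three groups.

1. The irregular times, and those with $|\eta(k)|>R$ or $|r(k)|>R$. By (8), they contribute at most $dN/2$ to $\sum_k|Mb(k)|^2$.
2. The other times with $|Mb(k)|^2\le d'|b(k)|^2$. They contribute at most $dN/8$.
3. All remaining times.

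Consider a time in the third group, and let $a=b(k)/|b(k)|$. Then $a^T\Sigma(k)a\ge\sigma$, and every $\zeta$ between $z(k)$ and $\tilde y(k)$ has $|\zeta|\le2R$. Since $q_k\le\phi(0)$, the posterior at $\zeta$ has density at least $e^{-9R^2/2}$ with respect to $\mu_k$ on $\{|m|\le R\}$. Therefore
$$a^T\nabla^2\Lambda_k(\zeta)a\ge e^{-9R^2/2}\min_{|\gamma|\le R}\int_{|m|\le R}(a^Tm-\gamma)^2\mu_k(dm)\ge e^{-9R^2/2}\Big(\sigma-4\cdot\frac\sigma8\Big),$$
where we used $(a^Tm-\gamma)^2\le4|m|^2$ for $|m|>R$. By (6), $D_k\ge\lambda|b(k)|^2$ with $\lambda=\frac\sigma4e^{-9R^2/2}$.

Apply Theorem 1 with $\varepsilon=\lambda d/(8W)$. Since $h/N=9\sqrt{pc'}/\alpha$, we can fix $c'>0$ so small that $\beta\le\lambda dN/8$. Outside an event of probability $2e^{-c'N}$, the third group contributes at most $(\varepsilon WN+\beta)/\lambda\le dN/4$. The total is less than $dN$. Every attack thus succeeds with probability at most $2e^{-c'N}+e^{-dN/128}$.

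*Necessity.* Suppose that confidentiality fails. Then there are $d,\omega>0$ such that, for every $\sigma>0$, the $\mathbb P$-expected fraction of times with $\sigma_k(d)<\sigma$ exceeds $\omega$ for infinitely many $N$. At such times let $a_k$ be a measurably chosen minimiser in the definition of $\sigma_k(d)$. At other times let $a_k=0$. With private i.i.d. $\mathcal N(0,1)$ variables $\tilde\eta(k)$, use the attack
$$b(k)=a_k\big(a_k^T(\hat m(k)-z(k))+\tilde\eta(k)\big).\tag{9}$$

Let $\mathbb Q^*$ be the law obtained when $\hat m(k)$ in (9) is replaced by $m(k)$. Under $\mathbb Q^*$, each residual is standard Gaussian and independent of $S$ and the past. So $(S,\tilde y^{N-1})$ has its nominal law. The chain rule, applied to the laws of $(S,z^{N-1},\tilde y^{N-1})$, gives
$$\mathrm{KL}(\mathbb Q^*\|\mathbb Q)=\tfrac12\sum_k\mathbb E_{\mathbb P}\,a_k^T\Sigma(k)a_k\le\sigma N/2.$$

Under $\mathbb Q^*$, whenever $a_k\ne0$ we have $|Mb(k)|^2\ge d/4$ with conditional probability at least $1/2$. The fraction of times with $|Mb(k)|^2\ge d/4$ therefore has mean at least $\omega/2$. So it is at least $\omega/4$ with probability at least $\omega/4$.

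Take any detector of level $\omega/8$, and let $E$ be the event that there is no alarm and $\sum_k|Mb(k)|^2\ge d\omega N/16$. Then $\mathbb Q^*(E)\ge\omega/8$. The inequality $\mathbb Q^*(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb Q^*\|\mathbb Q)+\log2$ gives
$$\mathbb Q(E)\ge\exp\big(-(4\sigma N+8\log2)/\omega\big)$$
for infinitely many $N$. As $\sigma$ is arbitrary, integrity fails. ∎

The attack (9) is residual replacement along one direction. Theorem 2 thus shows that a loop which resists this family of attacks resists all of them. In steady state the alternative becomes sharper.

**Assumption 5.** Without an attack, $(\hat x(k),u(k),y(k))_{k\in\mathbb Z}$ is stationary. The disclosed data consist of the past measurements $o(0)=(y(j))_{j<0}$ only.

**Corollary 1.** *Let Assumption 5 hold. If $\ker\Sigma(0)\subseteq\ker M$ almost surely, the loop has $M$-integrity. Otherwise, some attack leaves the law of $(S,\tilde y)$ unchanged and makes $\mathbb E|Mb(k)|^2$ a positive constant.*

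*Proof.* The matrices $\Sigma(k)$ are identically distributed. In the first case, compactness gives $\sigma_0(d)>0$ almost surely, so Theorem 2 applies.

In the second case, let $\Pi_k^0$ be the orthogonal projection onto $\ker\Sigma(k)$. Take $b(k)=\Pi_k^0(\hat m(k)-z(k)+\tilde\eta(k))$ with i.i.d. $\tilde\eta(k)\sim\mathcal N(0,I)$. If $(S,\tilde y^{k-1})$ has its nominal law, then $\Pi_k^0\hat m(k)=\Pi_k^0m(k)$ almost surely. Hence $r(k)=(I-\Pi_k^0)\eta(k)+\Pi_k^0\tilde\eta(k)$, and $(S,\tilde y^k)$ also has its nominal law. Finally, $\mathbb E|Mb(k)|^2=2\,\mathbb E\operatorname{tr}(M\Pi_0^0M^T)>0$. ∎

No controller removes all undetected distortion.

**Proposition 1.** *Let $M\ne0$ and $\varepsilon>0$. There is $c>0$ such that, for all large $N$, some attack changes the law of $(S,\tilde y^{N-1})$ by at most $\varepsilon$ in total variation and achieves $\sum_k|Mb(k)|^2\ge c\sqrt N$ with probability at least $1-\varepsilon$.*

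*Proof.* Send $\tilde y(k)=(1-\tau)z(k)+\sqrt{2\tau-\tau^2}\,\tilde\eta(k)$, with $\tilde\eta$ as above and $\tau=c'/\sqrt N$. Given $(S,\tilde y^{k-1})$, this vector is $\mathcal N((1-\tau)m(k),I)$. The relative entropy of the operator's nominal law with respect to the attacked one is $\frac{\tau^2}2\sum_k\mathbb E_{\mathbb P}|m(k)|^2$. By Assumption 3 and Pinsker's inequality, the first claim holds for small $c'$.

Given $z(k)$ and the past, $Mb(k)$ is Gaussian with variance at least $\tau\|M\|^2$ in some direction. So $|Mb(k)|^2\ge\tau\|M\|^2/4$ with conditional probability at least $1/2$. With probability tending to one, this happens at least $N/4$ times. ∎

## 4 Defence mechanisms

Theorem 2 reduces the analysis of a defence to a filtering problem. For example, suppose that $u(k)$ contains a fresh, undisclosed additive term with covariance $\Sigma_\nu$. Then $\Sigma(k+1)\ge CB\Sigma_\nu B^TC^T$, whatever the distribution of that term and the rest of the control law. We now treat the two defences of Umsonst and Sandberg (2021a).

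### 4.1 Linear controllers with injected noise

Consider
$$x_c(k+1)=A_cx_c(k)+B_c\tilde y(k)+G_1\nu(k),\qquad u(k)=C_cx_c(k)+D_c\tilde y(k)+G_2\nu(k),$$
where $\nu$ is private standard white Gaussian noise and $G_1,G_2$ may vanish. The joint state $s=(\hat x,x_c)$ satisfies $s(k+1)=A_ss(k)+B_s\tilde y(k)+G_s\nu(k)$ and $m(k)=C_ss(k)$, with
$$A_s=\begin{bmatrix}F&BC_c\\0&A_c\end{bmatrix},\quad B_s=\begin{bmatrix}L+BD_c\\B_c\end{bmatrix},\quad G_s=\begin{bmatrix}BG_2\\G_1\end{bmatrix},\quad C_s=\begin{bmatrix}C&0\end{bmatrix}.$$

**Assumption 6.** The closed-loop matrix $A_s+B_sC_s$ is stable, and Assumption 5 holds.

Then $\Sigma(k)=\Sigma=C_sXC_s^T$ is constant, where $X$ is the covariance of $s(0)$ given $o(0)$. Let $\mathcal R$ be the reachable subspace of $(A_s,G_s)$. Let $\mathcal U$ be the real spectral subspace of $A_s$ for the eigenvalues with $|\lambda|>1$. We call
$$\mathcal V=C_s(\mathcal R+\mathcal U)$$
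the *protected subspace*, and write $\Pi$ for the orthogonal projection onto it.

**Lemma 4.** *Under Assumption 6, $\operatorname{range}X=\mathcal R+\mathcal U$, and hence $\operatorname{range}\Sigma=\mathcal V$.*

*Proof.* Consider the Riccati equation
$$X=A_s\big[X-XC_s^T(I+C_sXC_s^T)^{-1}C_sX\big]A_s^T+G_sG_s^T.\tag{10}$$
The pair $(C_s,A_s)$ is detectable. So (10) has a unique strong solution, meaning a non-negative solution whose filter error matrix has spectral radius at most one. The Riccati recursion converges to it from every initial matrix that dominates it (de Souza et al., 1986, Theorems 3.2 and 4.2). Comparison with the observer gain $-B_s$ shows that the stationary covariance of $s$ dominates it. The recursion started there gives the covariances for longer and longer measurement records. As in Umsonst and Sandberg (2021a), $X$ is therefore the strong solution.

Restrict (10) to the invariant subspace $\mathcal R+\mathcal U$ and extend its strong solution by zero. The result is a strong solution of (10), because $A_s$ has spectral radius at most one on the quotient. By uniqueness, $\operatorname{range}X\subseteq\mathcal R+\mathcal U$.

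Conversely, the bracket in (10) has the same range as $X$. Thus $\operatorname{range}X$ is $A_s$-invariant and contains $\mathcal R$. The filter gain maps into this range, so $A_s$ and the filter error matrix induce the same map on the quotient. This map has spectral radius at most one, which gives $\mathcal U\subseteq\operatorname{range}X$. ∎

**Theorem 3.** *Let Assumption 6 hold.*

1. *The attacker can replace $(I-\Pi)\eta(k)$ in the residual by its own noise at all times, without changing the law of $(S,\tilde y)$.*
2. *If $\mathcal V\ne\{0\}$ and $\sigma$ is the smallest non-zero eigenvalue of $\Sigma$, then for every attack the detector (3) satisfies*
$$\mathbb Q\Big(\text{no alarm},\ \sum_k|\Pi b(k)|^2>\frac{84}{\alpha}\Big(1+\frac1\sigma\Big)^2\sqrt{pNt}\Big)\le2e^{-t}.$$

*Proof.* The first claim follows from Lemma 4 and the attack in Corollary 1.

For the second, condition on $o(0)$. Then $m(k)$ equals $H_k\chi$ plus a function of $\tilde y^{k-1}$. Here $H_k$ is deterministic, and $\chi$ is a standard Gaussian vector that collects $\nu^{N-1}$ and the normalised error in $s(0)$. Put
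$$J_k=I+\sum_{j<k}H_j^TH_j,\qquad\ell_k=\sum_{j<k}H_j^Tb(j),\qquad\gamma_k=H_kJ_k^{-1}\ell_k,\qquad Z=(I+\Sigma)^{-1}.$$
Since $\Sigma=H_kJ_k^{-1}H_k^T$, we have $\gamma_k\in\mathcal V$.

The true posterior of $\chi$ given $z^{k-1}$ and its law under $\pi_k$ are both Gaussian with covariance $J_k^{-1}$. Their means differ by $J_k^{-1}\ell_k$. Likewise, the true predictive density $g_k$ of $z(k)$ and the density $q_k$ are Gaussian with covariance $Z^{-1}$, and their means differ by $\gamma_k$. By Bayes' rule,
$$e^{-\Delta}=\frac{\text{density of }\chi\text{ under }\pi_N}{\text{true posterior density of }\chi\text{ given }z^{N-1}}\ \prod_k\frac{q_k(z(k))}{g_k(z(k))}.$$

For two Gaussian densities with equal covariance, the integral of their geometric mean is $e^{-\varrho^2/8}$, where $\varrho$ is the Mahalanobis distance between their means. Integrating first over $\chi$ and then over $z(N-1),\dots,z(0)$ gives
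$$\mathbb E_{\mathbb Q}\,e^{-\Delta/2+\mathcal E/8}=1,\qquad\mathcal E=\ell_N^TJ_N^{-1}\ell_N+\sum_k\gamma_k^TZ\gamma_k.$$
By Markov's inequality and Lemma 1, outside an event of probability $2e^{-t}$, either an alarm is raised or $\mathcal E\le4h+8t\le7h$.

By the matrix inversion lemma, $\ell_k^TJ_k^{-1}\ell_k$ changes at step $k$ by $|b(k)|^2-(b(k)-\gamma_k)^TZ(b(k)-\gamma_k)$. Therefore
$$\mathcal E=\sum_k\big(b(k)^T\Sigma Zb(k)+2\gamma_k^TZb(k)\big).$$
Since $\gamma_k\in\mathcal V$, diagonalising $\Sigma$ gives $2|\gamma_k^TZb|\le\frac12b^T\Sigma Zb+\frac2\sigma\gamma_k^TZ\gamma_k$ for every $b$. As $\sum_k\gamma_k^TZ\gamma_k\le\mathcal E$, we conclude that
$$\Big(1+\frac2\sigma\Big)\mathcal E\ge\frac{\sigma}{2(1+\sigma)}\sum_k|\Pi b(k)|^2.$$
With $\mathcal E\le7h$, the energy is at most $28(1+1/\sigma)^2h$, which is the stated bound. ∎

By Proposition 1, the order $\sqrt N$ is optimal. The detector needs only the eavesdropper's Kalman filter, since each term of $\Gamma$ is a quadratic function of $r(k)$ and $m(k)-\hat m(k)$.

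If no past measurements are disclosed, then $\Sigma(k)\to\Sigma$ by the proof of Lemma 4. Theorem 2 then gives the same criterion for $M$-integrity, namely $\mathcal V^\perp\subseteq\ker M$.

### 4.2 An unstable controller in place of a watermark

We now remove the noise. The controller is deterministic and public, and the attacker knows every input that it has ever received.

**Corollary 2.** *Let Assumption 6 hold with $G_s=0$. Let $\lambda_1,\dots,\lambda_l$ be the eigenvalues of $A_c$ outside the unit circle, with multiplicity. Then*
$$\dim\mathcal V\le l,\qquad\det(I+\Sigma)=\prod_{j=1}^l|\lambda_j|^2.$$
*With one sensor, the loop has integrity (for $M=1$) if and only if $\rho(A_c)>1$, and Theorem 3 then holds with $\sigma=\prod_j|\lambda_j|^2-1$. With $p$ sensors, $I$-integrity requires $l\ge p$.*

*Proof.* Since $F$ is stable, $\dim\mathcal U=l$. By Lemma 4, $X$ is positive definite on $\mathcal U$. Taking determinants in (10), restricted to $\mathcal U$, gives the product formula. The remaining claims follow from Theorems 2 and 3. ∎

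Let $\mathcal V_{\max}$ be the span of the columns of $CF^jB$, $j\ge0$. Under Assumption 5 and for any controller, a vector $a\perp\mathcal V_{\max}$ satisfies
$$a^Tm(k)=\sum_{j\ge0}a^TCF^jL\tilde y(k-1-j),$$
which the attacker knows. By Corollary 1, no controller or watermark protects more than $\mathcal V_{\max}$. Unstable poles attain this limit.

**Theorem 4.** *Take any stabilising noise-free linear controller and any $\varepsilon>0$. There is a stabilising noise-free linear controller with at most $2p$ additional states for which $\mathcal V=\mathcal V_{\max}$. Its stationary signals $(x,u)$ differ from the original ones by at most $\varepsilon$ in mean square.*

*Proof.* Add an input $u_+$ to $u$. Let $T(\lambda)$ be the closed-loop transfer matrix from $u_+$ to $y$, and let $G(\lambda)=C(\lambda I-F)^{-1}B$. Each equals the plant transfer matrix multiplied on the left by a rational matrix that tends to $I$ at infinity. They therefore have the same kernel for all but finitely many $\lambda$.

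For non-zero $a\in\mathcal V_{\max}$, the rational function $a^TG$ is not identically zero. We can thus select, one at a time, at most $p$ distinct points $\lambda_j$ on the open upper unit semicircle and real vectors $f_j$ with two properties: $T(\lambda_j)f_j\ne0$, and the real and imaginary parts of the vectors $G(\lambda_j)f_j$ span $\mathcal V_{\max}$. Choose complex rows $\beta_j$ with $\beta_jT(\lambda_j)f_j=-2\lambda_j$. For small $\tau>0$, add the complex states
$$\zeta_j(k+1)=(1+\tau)\lambda_j\zeta_j(k)+\tau\beta_j\tilde y(k),\qquad u_+(k)=\sum_jf_j\big(\zeta_j(k)+\overline{\zeta_j(k)}\big).$$

The new controller has the unstable poles $(1+\tau)\lambda_j$. The corresponding eigenvectors of $A_s$ are mapped by $C_s$ to $G((1+\tau)\lambda_j)f_j$. By continuity, $\mathcal V=\mathcal V_{\max}$ for small $\tau$.

At $\tau=0$ the closed-loop matrix is block triangular. Each $\lambda_j$ is a simple eigenvalue whose left eigenvector is the coordinate $\zeta_j$. The derivative of this eigenvalue with respect to $\tau$ is $\lambda_j+\beta_jT(\lambda_j)f_j=-\lambda_j$. It thus moves to $(1-\tau)\lambda_j+O(\tau^2)$, and the loop is stable for small $\tau$.

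The associated modal coordinate is $\zeta_j$ plus $O(\tau)$ times the full state. It is driven by noise of size $O(\tau)$, so its stationary variance is $O(\tau)$. Write $\|\cdot\|_2$ for the stationary root mean square. Stability of the original loop gives $\|(x,x_c)\|_2=O(1+\|\zeta\|_2)$. Hence
$$\|\zeta\|_2\le O(\sqrt\tau)+O(\tau)(1+\|\zeta\|_2),$$
and so $\|\zeta\|_2=O(\sqrt\tau)$. The change in $(x,u)$ is the response of the original stable loop to $u_+$. Its mean square is $O(\tau)$. ∎

The price of a small $\varepsilon$ is a small $\sigma$, and hence a large constant in Theorem 3.

**Remark 1.** The secret of a noise-free controller is its real-valued initial state, so Corollary 2 and Theorem 4 rely on exact arithmetic. If a deterministic controller has finitely many states, the attacker guesses the state with a probability that does not decay with $N$. A digital implementation therefore needs some private noise. Unstable poles still matter in that case. If $\Sigma>0$ without noise, monotonicity of the Riccati recursion shows that the bound of Theorem 3 holds uniformly as the injected noise tends to zero. For a stable controller, $\Sigma$ tends to zero in the same limit.

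## 5 Example: the three-tank system

Umsonst and Sandberg (2021a) study a stable three-tank system with two inputs and two sensors. Their three controllers have $\rho(A_c)=0.4167$, $\rho(A_c)=1$, and a single unstable pole at $1.5$. We consider them under Assumption 6.

For the first two controllers, Corollary 2 gives $\mathcal V=\{0\}$, so the whole residual can be forged. The third keeps its state confidential in the sense of that paper, but $\dim\mathcal V=1$. One direction of its residual can therefore be replaced for all time, and no detector does better than its false alarm probability. In the orthogonal direction, the undetected energy is $O(\sqrt N)$.

The plant's static gain
$$\begin{bmatrix}0.75&0.5\\0.5&0.5\end{bmatrix}$$
is invertible, so $\mathcal V_{\max}=\mathbb R^2$. By Theorem 4, at most four additional controller states protect both sensors without injected noise. Since the plant is stable, the undetected energy of $y_a$ itself is then $O(\sqrt N)$.

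## 6 Conclusion and future work

For a known linear Gaussian plant and any controller satisfying Assumption 3, confidentiality of the output prediction is necessary and sufficient for integrity of the residual. Watermarks, noise injected into the controller state, and unstable controller poles all protect the sensors through the eavesdropper's error covariance. For linear loops in steady state, we determined the protected directions and the optimal order of the undetected energy.

Two questions remain open. The first is the best constant in the $\sqrt N$ law, and its comparison between noisy and noise-free controllers of equal cost. The second is whether a similar equivalence holds for plants with non-Gaussian noise or a state-dependent input gain, where the reduction (1) is not available.
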